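# Optimal Task Scheduling on Two FCFS Processors: When Static Assignment Suffices and When Queues Should Oscillate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and Marculescu showed that a static assignment maximizes the throughput of a closed heterogeneous system under processor sharing, and asserted the same for every work-conserving processing order and every task size distribution. We study two first-come-first-served (FCFS) processors whose scheduler does not see task sizes in advance. With two task types, we prove that their policy CAB is optimal in every system **if and only if** task sizes are new better than used in expectation. With three types, static assignment can be suboptimal for every size distribution. Suppose that the type that is fastest on both processors makes up all but a vanishing fraction of the programs, and that each other type is sufficiently slow away from its own processor. We determine the minimum throughput loss to first order and approach it with Sway, a policy that makes the queues oscillate in a balanced (Sturmian) pattern. The analysis also shows that the classical **two-item warehouse lot scheduling problem** always has an optimal policy with a balanced order sequence, for any positive ordering costs and nonnegative holding costs. In a family of finite systems with constant task sizes, which we solve exactly, the gain over the best static assignment tends to **25%**.

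## 1 INTRODUCTION

In a heterogeneous system, such as a CPU paired with a GPU, the processing rate of a task depends on where it runs. Chen and Marculescu [1] model such a system as a closed network in which each program issues its next task as soon as the previous one finishes. Under processor sharing (PS), throughput is a function of the current assignment, so the scheduler should find the best assignment and keep it. Lemma 3 of [1] extends this conclusion to all work-conserving processing orders. The extension matters in practice, since the platform measured in [1] uses FCFS queues.

However, equal amounts of work need not mean equal numbers of completed tasks. Under FCFS, the time a task spends in a queue is decided when it joins. A scheduler can therefore lengthen a queue just before a slow task joins it, and then reuse the same fast programs to lengthen the other queue. Slow tasks run less often on both processors, and throughput rises. This paper determines when such control is useless for two task types, and how to use it optimally in a class of systems with three.

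## 2 RELATED WORK AND PAPER CONTRIBUTIONS

The closest work is [1]. Its PS objective also appears in base station allocation [2]. Whitt [3] showed that the service time distribution can invalidate natural routing rules in open systems. We know of no earlier optimality result for the closed FCFS model of [1].

Our analysis leads to warehouse lot scheduling, in which items with constant demand share limited storage. Hartley and Thomas [4] studied two items with constant lot sizes. Anily [5] and Gallego et al. [6] gave lower bounds and constant-factor guarantees. Hariga and Jackson [7] allowed varying lots, optimizing them for a given order sequence and choosing the sequence heuristically. Segev [8] gave an approximation scheme for a fixed number of items. As far as we know, the optimal order sequence had not been identified even for two items.

Balanced sequences are known to be optimal in certain open-loop routing problems [9,10]. Our uncrossing proof follows an idea of Aubry and Le Daeron [11], although the shared capacity requires a different exchange. The convexity step in Theorem 3 is in the spirit of Hajek [9]. For equal rates, the always-full schedules in that theorem are orbits of the doubling map, for which Sturmian optimizers and their staircase behavior are known from work of Bousch and Jenkinson (see [12]). Our proofs are self-contained.

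The contributions, all for two processors or two items, are these:

1. We characterize the size distributions for which CAB is optimal in every two-type FCFS system (Theorem 1).
2. We prove that balanced order sequences are optimal in the warehouse problem for all positive continuous convex costs (Theorem 2). For constant costs we give an explicit formula (Theorem 3).
3. We prove that Sway is optimal to first order, for every size distribution with finite mean, in three-type systems with a dominant fast type and two strongly specialized types (Theorem 4).
4. We solve a family of finite systems with constant task sizes exactly (Theorem 5).

Section 3 treats two task types and Section 4 the warehouse problem. Sections 5 and 6 treat three task types, and Section 7 concludes.

## 3 OPTIMAL FCFS SCHEDULING FOR TWO TASK TYPES

### 3.1 System Modeling

There are two FCFS processors, P1 and P2, and $N$ programs, of which $N_i\ge1$ have type $i$. Each program always has one task, of its own type, in the system. Task sizes are independent copies of a positive random variable $S$ with mean 1. A type-$i$ task of size $S$ takes time $S/\mu_{ij}$ on P$j$, where $\mu_{ij}>0$.

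**Definition 1** (Policy). A policy chooses the initial queues and sends each new task to a queue immediately. It may use randomization and the whole history, but it learns sizes only by observing service. Simultaneous completions are handled one at a time, in an order it chooses. A policy is *static* if no program ever changes processor.

**Definition 2** (Throughput). If $D(t)$ tasks finish by time $t$, the throughput is $X=\limsup_t \mathbb E[D(t)]/t$. Its supremum over policies is $X^*$.

Let $D_{ij}(t)$ count type-$i$ completions on P$j$, and let $I_j(t)$ be the idle time of P$j$. By the law of large numbers, $t-I_j(t)=\sum_i D_{ij}(t)/\mu_{ij}+o(t)$. Hence, for any constants $a_1,a_2$,

$$D(t)=\sum_j a_j\,(t-I_j(t))-\sum_{i,j}\Big(\frac{a_j}{\mu_{ij}}-1\Big)D_{ij}(t)+o(t).\tag{1}$$

The counts are bounded by renewal processes, so they are uniformly integrable after division by $t$. Thus (1), and the almost sure long-run bounds below, also hold in expectation.

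### 3.2 Optimal Performance

As in [1], a two-type system satisfies $\mu_{11}>\mu_{12}$ and $\mu_{22}>\mu_{21}$. If $\mu_{12}>\mu_{22}$, CAB keeps one type-1 program on P1 and all other programs on P2. The case $\mu_{21}>\mu_{11}$ is symmetric. Otherwise CAB keeps type $j$ on P$j$.

**Definition 3** (NBUE). $S$ is *new better than used in expectation* if $\mathbb E[S-u\mid S>u]\le1$ whenever $u\ge0$ and $\mathbb P(S>u)>0$.

Constant, uniform and exponential sizes are NBUE.

**Theorem 1.** *CAB is optimal in every two-type system with two FCFS processors if and only if $S$ is NBUE.*

**Proof.** *Sufficiency.* When CAB keeps type $j$ on P$j$, each processor always runs its fastest type, which is optimal. By symmetry, it remains to treat $\mu_{11}>\mu_{12}>\mu_{22}>\mu_{21}$. Put

$$e_j=\frac{\mu_{1j}}{\mu_{2j}}-1,\qquad T_j=\frac{N_1-1}{\mu_{1j}}+\frac{N_2}{\mu_{2j}},\qquad \theta_j=\frac{e_j}{T_j}=\frac{\mu_{1j}e_j}{N-1+N_2e_j}.$$

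Then $\theta_2<\theta_1$ and $\theta_2<\mu_{12}<\mu_{11}$. The mean service times on P$j$ of any $N-1$ programs add up to at most $T_j$.

Consider a type-2 task just sent to P$j$. If fewer than $N$ programs are there, NBUE bounds its conditional mean response time by $T_j$. Otherwise the other processor is idle until the running task finishes, and the rest of the response time has conditional mean at most $T_j$. These idle periods are disjoint for different tasks. At most one extends beyond $t$, by a bounded expected amount.

The response intervals of each type-2 program cover $[0,t]$. Therefore

$$N_2t\le \mathbb E\big[T_1D_{21}(t)+T_2D_{22}(t)+I_1(t)+I_2(t)\big]+O(1).$$

Equation (1) with $a_j=\mu_{1j}$ now gives

$$X\le\mu_{11}+\mu_{12}-\theta_2N_2=\mu_{11}+(N-1)/T_2,$$

which is the throughput of CAB.

*Necessity.* Suppose $S$ is not NBUE. Mean residual size is right-continuous. So it is at least $1+\gamma$ on some interval $[u,u+\delta]$, where $\gamma,\delta>0$ and $\mathbb P(S>u+\delta)>0$. Fix an irrational $b>1$. For small $\eta>0$, take

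$$N_1=2,\qquad N_2=1,\qquad \mu=\begin{pmatrix}1+\eta&1\\ 1/b-\eta&1/b\end{pmatrix}.$$

Keep one type-1 program on each processor, so that neither idles. When the type-2 program finishes a task, let it switch processors exactly when the task running on the other processor has received an amount of work in $[u,u+\delta]$.

We claim that switches occur at a rate of at least some $\nu>0$ independent of small $\eta$. Since $\mathbb ES<\infty$, there is a $Z$ such that, at least half of the time in the long run, both running tasks end within $Z$ time units. Condition on such a time and on the sizes of these two tasks. Let $s>0$ be in the support of $S$.

If $\eta$ were 0, all later sizes were $s$, and no switch occurred, type-2 completions would follow after times $z+n(1+b)s$. The other processor would start tasks after times $z'+is$. Here $n,i\ge0$, and $z,z'$ are bounded. Since $b$ is irrational, some uniformly bounded $n,i$ put the first time minus the second in the middle third of $[u,u+\delta]$.

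With probability bounded below, the finitely many sizes involved are close to $s$, and the next size on the other processor exceeds $u+\delta$. For small $\eta$, this forces a switch within a bounded time. Integrating over starting times proves the claim.

The conditional mean response time of a type-2 task is $1+b+O(\eta)$ without a switch, and at least $1+b+\gamma-O(\eta)$ with one. Type-2 tasks therefore finish at rate at most $(1-\gamma\nu)/(1+b)+O(\eta)$. By (1),

$$X\ge 2-\frac{b-1}{b+1}(1-\gamma\nu)-O(\eta).$$

CAB achieves only $2-\frac{b-1}{b+1}+O(\eta)$. □

## 4 THE UNDERLYING OPTIMIZATION PROBLEM

### 4.1 Two Processors Sharing One Resource

Suppose each processor holds one slow program, and a common pool of fast programs runs at rate $a_j$ on P$j$. If the slow task on P$j$ will finish in time $R_j$, about $a_jR_j$ fast tasks are ahead of it. The two amounts together cannot exceed the pool, whose size we normalize to 1.

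**Definition 4** (Schedule). A schedule consists of two locally finite sets of real times, the *1-events* and the *2-events*. Let $R_j(t)$ be the time from $t$ to the first $j$-event strictly after $t$. We require

$$a_1R_1(t)+a_2R_2(t)\le1\quad\text{for all }t.\tag{2}$$

A *$j$-round* is the interval between consecutive $j$-events. A $j$-round of length $T$ costs $f_j(T)$, where $f_j$ is positive, continuous and convex on $[0,1/a_j]$. The cost of a time interval is the total cost of the rounds that begin in it. The *average cost* is $\liminf_{L\to\infty}\operatorname{cost}([0,L))/L$.

Write

$$w=\frac1{a_1+a_2},\qquad p=a_1w,\qquad q=a_2w=1-p.$$

List the events in time order, breaking ties in any way (periodically, if the schedule is periodic). Their labels form the *word* of the schedule. For an event $e$, let $u_e$ be its time, and let $t_e$ and $s_e$ be the times of the next 1-event and the next 2-event in the list. Both residuals decrease between events, so (2) is equivalent to

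$$w_e:=p\,t_e+q\,s_e-u_e\le w\quad\text{for all }e.\tag{3}$$

Put $\Delta_e=t_e-s_e$, and write $e-1$ for the preceding event. At a 1-event, $\Delta_{e-1}\le0$ and $\Delta_e>\Delta_{e-1}$. At a 2-event, $\Delta_{e-1}\ge0$ and $\Delta_e<\Delta_{e-1}$.

**Definition 5** (Balanced word). A word is *balanced* if any two segments of equal length contain numbers of 2s that differ by at most one. For coprime $n_1,n_2\ge1$, iterate $r\mapsto r+n_2 \bmod (n_1+n_2)$, writing 1 when $0\le r<n_1$ and 2 otherwise. The resulting periodic word is the *Christoffel word* of ratio $n_2/n_1$.

Christoffel words are balanced, since a segment of length $k$ contains $kn_2/(n_1+n_2)$ 2s, rounded up or down. Aperiodic balanced words are called *Sturmian*.

Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f_1,f_2$. For $K\ge2$, let $\rho_K$ be the infimum of the average cost over periodic schedules with at most $K$ events per period. Put $\rho=\lim_K\rho_K$.

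**Lemma 1.**

*(a) Delete a locally finite union of intervals $[u,v)$ from the time axis and close the gaps, merging events with the same label that come together. No residual increases at a retained time.*

*(b) If (2) holds on an interval $J=[u,v)$ containing at most $K-2$ events, then $\operatorname{cost}(J)\ge\rho_K|J|-4f_{\max}$. In particular, $\rho$ is the infimum of the average cost over all schedules.*

*(c) Each $\rho_K$ is attained. All rounds of its minimizers have length at least some $T_0>0$ independent of $K$.*

**Proof.** Part (a) holds because deletion only shortens the distance to the next event.

For (b), put events of both labels at the ends of $J$ and repeat $J$ periodically. No residual increases, and at most four rounds per period are new or altered.

For (c), placing both events every $w$ time units gives $\rho_K\le2f_{\max}/w$. Consider a periodic schedule of average cost $\rho'\le2f_{\max}/w$ with a round of small length $T$. This round is not the whole period, since the period is at least $f_{\min}/\rho'$. Delete it from every period. This saves at least $f_{\min}$, and shortens at most two surviving rounds by at most $T$ each. By uniform continuity, the net saving exceeds $\rho'T$ whenever $T$ is below some fixed $T_0$. The average cost and the number of events then both fall. We may therefore restrict round lengths to $[T_0,1/a_j]$, and compactness gives a minimizer. □

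### 4.2 Optimality of Balanced Schedules

**Theorem 2.** *Let $f_1,f_2$ be positive, continuous and convex.*

*(a) For every $K\ge2$, the value $\rho_K$ is attained by a schedule with a Christoffel word.*

*(b) The minimum average cost over all schedules is attained by a schedule with a balanced word.*

**Proof.** (a) Among the minimizers, take one with the fewest events per period. We show that two patterns would allow us to split it into shorter minimizers.

*The split.* Let $A$ and $B$ be events, with $B$ strictly between $A$ and its next periodic copy $A^+$ in the list. Put

$$t=t_A-u_A,\quad s=s_A-u_A,\quad t'=t_B-u_B,\quad s'=s_B-u_B.$$

Suppose each of the lists $(A,B]$ and $(B,A^+]$ contains both labels. For a real $\sigma$, repeat the first list with period $u_B-u_A-\sigma$, and the second with period $u_{A^+}-u_B+\sigma$. The two periods add up to the original one.

The next 1-event and 2-event now follow $A^+$ after times $t'+\sigma$ and $s'+\sigma$. They follow $B$ after times $t-\sigma$ and $s-\sigma$. Only the four rounds in progress just after these two events change.

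If both results are valid schedules and their total cost has not increased, one of them is a minimizer with fewer events. This is a contradiction.

*Pattern 1: $A$ is a 1-event, $B$ is a 2-event, and $\Delta_A\le\Delta_B$.*

Both lists contain both labels, since otherwise $\Delta_A>\Delta_B$. The interval $[t-t',\,s-s']$ is nonempty. Let $\sigma$ be its point nearest to 0. Then

$$t'+\sigma\ge t,\qquad s'+\sigma\le s.\tag{4}$$

The first inequality is an equality if $\sigma>0$, and the second is an equality if $\sigma<0$. Hence all four new waiting times are nonnegative, and the new lists are in time order.

The interval contains $\sigma_0=p(t-t')+q(s-s')=w_A-w_B$, so $\sigma$ lies between 0 and $\sigma_0$. The new constraints (3) at $A^+$ and $B$ are

$$w_B+\sigma\le w,\qquad w_A-\sigma\le w.$$

They hold at 0 and at $\sigma_0$, and therefore at $\sigma$. For any other event of $(B,A^+]$, the next 1-event is unchanged, and by (4) the next 2-event is no later than before. For any other event of $(A,B]$, the next 2-event is unchanged and the next 1-event is no later. Thus (3) holds throughout.

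Let $g\ge0$ be the age of the current 1-round at $B$. The affected 1-rounds change in length from $t,\ g+t'$ to $t'+\sigma,\ g+t-\sigma$. If $\sigma>0$, nothing changes. Otherwise $t\le t'+\sigma\le g+t'$, so the new lengths lie between the old ones and have the same sum. They are positive, and by convexity their cost does not increase.

Similarly, let $g'\ge0$ be the age of the current 2-round at $A$. The affected 2-rounds change from $s',\ g'+s$ to $s-\sigma,\ g'+s'+\sigma$. If $\sigma<0$, nothing changes. Otherwise $s'\le s-\sigma\le g'+s$, and the same argument applies. Pattern 1 is therefore impossible.

*Pattern 2: $A$ and $B$ have the same label, $\Delta_{A-1}\ge\Delta_{B-1}$, and $\Delta_A\le\Delta_B$.*

By symmetry, let the label be 1. If $(A,B]$ had no 2-event, then $\Delta_{B-1}\ge\Delta_A>\Delta_{A-1}$. If $(B,A^+]$ had none, then $\Delta_A>\Delta_B$. So both lists contain both labels.

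Here $\Delta_{A-1}=-s$ and $\Delta_{B-1}=-s'$. Take $\sigma=s-s'\le0$. The 2-rounds are unchanged. The two 1-rounds change from $t,t'$ to $t'+\sigma,\ t-\sigma$, which both lie in $[t,t']$, so the cost does not increase. Constraint (3) holds at $A^+$ because $\sigma\le0$, and at $B$ because $t-\sigma\le t'$. It is unchanged elsewhere. Pattern 2 is also impossible.

*The word.* Let a period contain $n_j$ events of label $j$. Since neither pattern occurs, the $n_1+n_2$ values $\Delta_e$ are distinct. Rank them from 0 upward.

A 1-event follows a nonpositive value and a 2-event follows a nonnegative one. So the 1-events follow the $n_1$ lowest ranks. Since Pattern 1 is absent, the 1-events themselves have the $n_1$ highest ranks. Since Pattern 2 is absent, the map $\Delta_{e-1}\mapsto\Delta_e$ is increasing for each label.

Rank $r$ is therefore followed by $r+n_2$ if $r<n_1$, and by $r-n_1$ otherwise. All ranks lie on one cycle, so $n_1$ and $n_2$ are coprime. This is the Christoffel word.

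(b) In the minimizer from (a), every interval $J$ satisfies

$$\operatorname{cost}(J)\le\rho_K|J|+4f_{\max}.$$

To see this, first remove whole periods from $J$. If fewer than two events remain, the bound is immediate. Otherwise apply Lemma 1(b) to the rest of the period.

By Lemma 1(c), there is a subsequence $K\to\infty$ along which every event time and every label converges. The limit satisfies (3), has a balanced word, and costs at most $\rho L+O(1)$ on $[0,L)$. □

**Corollary 1** (Two-item warehouse lot scheduling). *Let two items have constant demand rates $d_j>0$, unit volumes $v_j>0$, ordering costs $k_j>0$ and holding cost rates $b_j\ge0$. Deliveries are immediate, shortages are forbidden, and the stored volume may never exceed $V$. Among all policies, including aperiodic ones with varying lots, one with a balanced order sequence minimizes the long-run average cost.*

**Proof.** The stock of item $j$ is at least $d_j$ times the time until its next order. Lowering it to this level preserves feasibility and does not increase the cost. Apply Theorem 2 with $a_j=v_jd_j/V$ and $f_j(T)=k_j+b_jd_jT^2/2$. □

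### 4.3 Explicit Solution for Constant Costs

Now let $f_j\equiv c_j>0$, and write $\kappa(c_1,c_2)$ for the minimum average cost. Let $\psi$ be the piecewise linear function that equals $q^x$ at integers $x$, and define

$$h(\alpha)=1-q\sum_{i\ge1}p^{\,i-1}\psi(i\alpha).$$

Call a schedule *full* if $w_e=w$ at every event.

**Theorem 3.** *For constant costs,*

$$\kappa(c_1,c_2)=\min_{\alpha>0}\frac{a_1(c_1+\alpha c_2)}{h(\alpha)}<\big(\sqrt{a_1c_1}+\sqrt{a_2c_2}\big)^2.\tag{5}$$

*For rational $\alpha$, the fraction is the average cost of a full schedule with the Christoffel word of ratio $\alpha$.*

*The minimizer $\alpha^*$ is unique and is a continuous nondecreasing function of $c_1/c_2$. It takes each positive rational value on an interval of positive length, and each positive irrational value at exactly one point. At those points no periodic schedule is optimal.*

**Proof.** *Lower bound.* Take a schedule of period $L$ with $n_j$ events of label $j$, and put $\alpha=n_2/n_1$. Let $\pi_e\in[0,1]$ be the periodic solution of the contracting recursion

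$$\pi_e=p\,\pi_{e-1}\ \text{ at 1-events},\qquad 1-\pi_e=q\,(1-\pi_{e-1})\ \text{ at 2-events}.$$

Put $\lambda_e=\pi_{e-1}$ at 1-events and $\lambda_e=1-\pi_{e-1}$ at 2-events. Substitution shows that $\pi_et_e+(1-\pi_e)s_e$ increases by exactly $\lambda_ew_e$ at event $e$. Summing over a period gives $L=\sum_e\lambda_ew_e$.

The value of $\pi$ falls by $q\lambda_e$ at 1-events and rises by $p\lambda_e$ at 2-events. By periodicity, the 1-events carry a fraction $p$ of $\sum_e\lambda_e$. Hence

$$L=\frac1{a_1}\sum_{\text{1-events}}\lambda_e-\sum_e\lambda_e(w-w_e).\tag{6}$$

For a 1-event $e$, let $M_i(e)$ count the 2-events between $e$ and the $i$-th preceding 1-event. If $e'$ is the preceding 1-event, then $1-\lambda_e=q^{M_1(e)}\big(q+p(1-\lambda_{e'})\big)$. Iterating,

$$1-\lambda_e=q\sum_{i\ge1}p^{\,i-1}q^{M_i(e)}.\tag{7}$$

The mean of $M_i(e)$ over the 1-events is $i\alpha$, and $\psi$ is convex. Jensen's inequality gives

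$$\sum_{\text{1-events}}\lambda_e\le n_1h(\alpha).\tag{8}$$

So $L\le n_1h(\alpha)/a_1$, and the average cost is at least the fraction in (5).

*Attainment.* In a Christoffel word, the value of $r$ at each letter 1 lies in $[0,n_1)$. Thus $|in_2-M_i(e)n_1|<n_1$, so $M_i(e)$ is $\lfloor i\alpha\rfloor$ or $\lceil i\alpha\rceil$. Hence (8) is an equality.

To make the schedule full, take the periodic solution of

$$\Delta_{e-1}=p\Delta_e-w\ \text{ at 1-events},\qquad \Delta_{e-1}=q\Delta_e+w\ \text{ at 2-events}.\tag{9}$$

These contractions map $[-1/a_2,1/a_1]$ onto $[-1/a_2,0]$ and $[0,1/a_1]$, respectively. Since both labels occur, the solution avoids the two endpoints, and so it also avoids 0.

Start from any times $t_0,s_0$ with difference $\Delta_0$. Give the round beginning at $e$ the length $w+q\Delta_e>0$ if $e$ is a 1-event, and $w-p\Delta_e>0$ otherwise. The signs in (9) put the events in the prescribed order, without ties, and (9) says that $w_e=w$. By (6), $L=n_1h(\alpha)/a_1$.

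The fraction in (5) is continuous and tends to infinity as $\alpha\to0$ or $\alpha\to\infty$. Lemma 1(b) now gives the equality in (5).

*Strict inequality.* Take constant round lengths $T_1=\alpha T_2$ with $a_1T_1+a_2T_2=1$. For rational $\alpha$, offset the two event sequences uniformly at random. At a 1-event, $w-w_e$ has mean $qT_2/2$. Also $M_i(e)\ge1$ for $i\ge1/\alpha$, so (7) gives $\lambda_e\ge p^{1+1/\alpha}$. By (6) and (8),

$$h(\alpha)/a_1\ge T_1+p^{1+1/\alpha}qT_2/2.$$

By continuity, this holds for all $\alpha>0$. Hence $\kappa<c_1/T_1+c_2/T_2$ for every $\alpha$, and the minimum of the right side is the square in (5).

*The minimizer.* The function $h$ is concave and strictly increasing, with $h(0)=0$. Its one-sided derivatives can be computed term by term. It has a corner at every positive rational and is differentiable at every irrational. In particular, it is strictly concave.

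A point $\alpha$ is a minimizer exactly when the line through $(-c_1/c_2,0)$ and $(\alpha,h(\alpha))$ supports the graph of $h$. This point is unique, and the condition reads

$$\frac{h(\alpha)}{h'(\alpha-)}-\alpha\ \le\ \frac{c_1}{c_2}\ \le\ \frac{h(\alpha)}{h'(\alpha+)}-\alpha.\tag{10}$$

By strict concavity, these intervals lie in $(0,\infty)$ and increase with $\alpha$. They have positive length exactly at rationals. So $\alpha^*$ is nondecreasing and onto $(0,\infty)$, and hence continuous. If $\alpha^*$ is irrational, the lower bound and uniqueness rule out every periodic schedule. □

Thus $\alpha^*$ is a devil's staircase. Table 1 lists four of its infinitely many steps, computed from (10).

**Table 1: Optimal schedules for $a_1=a_2=1$.**

| $c_1/c_2$ | $\alpha^*$ | Repeated word | $\kappa$ |
|---|---|---|---|
| $[1/2,\ 2]$ | $1$ | 12 | $\frac32(c_1+c_2)$ |
| $[225/98,\ 249/82]$ | $3/2$ | 12122 | $\frac{31}{48}(2c_1+3c_2)$ |
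| $[13/4,\ 17/2]$ | $2$ | 122 | $\frac76(c_1+2c_2)$ |
| $[81/8,\ 93/4]$ | $3$ | 1222 | $\frac{15}{14}(c_1+3c_2)$ |

## 5 THE CASE OF THREE TASK TYPES

### 5.1 The Sway Policy

We return to the random system. There are $G$ *flexible* programs of type 0, with rates $\mu_{0j}=a_j$. For $i=1,2$ there are $N_i=m\nu_i$ *specialized* programs of type $i$, with $\mu_{ij}<a_j$ on both processors. The rates and the positive integers $\nu_i$ are fixed, while $G\to\infty$ and $m/G\to0$. The positive integer $m$ may stay constant.

Put $c_{ij}=\nu_i(a_j/\mu_{ij}-1)$ and $\kappa=\kappa(c_{11},c_{22})$. We assume

$$a_2c_{12}\ge\kappa,\qquad a_1c_{21}\ge\kappa.\tag{11}$$

This holds whenever $\mu_{12}$ and $\mu_{21}$ are small enough, because $\kappa$ does not depend on them.

For a full schedule built from (9), define

$$y(t)=\begin{cases}1-a_2R_2(t)&\text{if the next event is a 1-event,}\\ a_1R_1(t)&\text{if the next event is a 2-event.}\end{cases}$$

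The two expressions agree just after each event. So $y$ is continuous and periodic, with slopes $a_2$ and $-a_1$. By (2),

$$a_1R_1(t)\le y(t)\le1-a_2R_2(t).\tag{12}$$

Sway makes the number of flexible programs on P1 follow this curve. It uses neither the size distribution nor the queue positions of specialized tasks.

**Algorithm 1:** Sway

1. **Input:** the rates, $G$, a rational $\alpha>0$, and a margin $\delta\in(0,1/4)$.
2. Build the full schedule of ratio $\alpha$ from (9), and its curve $y$.
3. Set $G'=(1-2\delta)G$ and $Y(t)=\delta G+G'y(t/G')$.
4. Start with $\lceil Y(0)\rceil$ flexible programs on P1 and the rest on P2.
5. Always send type 1 to P1 and type 2 to P2.
6. At time $t$, send a new flexible task to P1 if fewer than $Y(t)$ other flexible programs are there. Otherwise send it to P2.

### 5.2 Optimal Performance

**Theorem 4.** *Assume (11), and let $G\to\infty$ with $m/G\to0$. For every distribution of positive task sizes with mean 1,*

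$$X^*=a_1+a_2-(\kappa+o(1))\,\frac mG.$$

*For each $\xi>0$, there are $\alpha,\delta$, independent of the distribution, such that Sway has $a_1+a_2-X\le(\kappa+\xi)m/G$ for all large $G$. In contrast, there is a constant $\kappa_s>\kappa$ such that every static policy has $a_1+a_2-X\ge(\kappa_s-o(1))m/G$.*

We first control the randomness. Since sizes are hidden until service, we may give the $n$-th task started on P$j$ the $n$-th term of an independent sequence of sizes belonging to P$j$.

Fix $\varepsilon>0$ and choose $Z$ with $\mathbb E(S-Z)^+<\varepsilon$. Cut both sequences into blocks of $G$ terms. A block is *good* if each of its partial sums is within $\varepsilon G$ of the number of terms summed, and its sum of $(S-Z)^+$ is at most $\varepsilon G$. A time is *bad* if some running task is within two blocks of a bad block of its processor, and *good* otherwise. Below, $C$ denotes constants that depend only on the rates.

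**Lemma 2.** *There is an $\eta=\eta(G)\to0$ such that the following hold under every policy.*

*(a) Almost surely, the bad times in $[0,t]$ have total length at most $\eta t+o(t)$. They are caused by at most $\eta t/G+o(t)$ bad blocks.*

*(b) Fix $B$. For large $G$, any run of $n\le2G$ consecutive tasks of P$j$ that lies in good blocks and contains at most $Bm$ specialized tasks has total service time within $C\varepsilon G$ of $n/a_j$.*

**Proof.** By the law of large numbers, a block is bad with probability $o(1)$. Sample means are uniformly integrable, so the expectation of a block's total size on the event that it is bad is $o(G)$. By independence, the same holds for the total size of each neighboring block on that event. Processor $j$ starts at most $a_jt+o(t)$ tasks by time $t$. The law of large numbers over blocks gives (a).

In (b), the run meets at most three blocks, so its total size is within $6\varepsilon G$ of $n$. Its specialized tasks have total size at most $BmZ+3\varepsilon G\le4\varepsilon G$. □

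**Proof of Theorem 4.**

*Step 1: A bound for every policy.* Choose one type-1 program and one type-2 program. Up to time $t$, let the chosen type-$j$ program finish $d_j$ tasks on P$j$ and $d_j'$ tasks on the other processor. Regard its completions on P$j$ as $j$-events.

Consider a good time at which both programs are on their own processors. The two queues together hold $N=G+o(G)$ tasks. FCFS and Lemma 2(b) give

$$a_1R_1+a_2R_2\le W:=(1+C\varepsilon)G.$$

For the same reason, a stay of one type-1 task on P2 contains at most $W/a_2$ units of good time. A stay of one type-2 task on P1 contains at most $W/a_1$.

Delete the bad times and all times at which either chosen program is on the wrong processor. After rescaling time by $W$, Lemma 1(a,b) gives

$$c_{11}d_1+c_{22}d_2\ge\kappa\Big(\frac{(1-\eta)t}{W}-\frac{d_1'}{a_2}-\frac{d_2'}{a_1}\Big)-o(t).$$

By (11),

$$c_{11}d_1+c_{22}d_2+c_{12}d_1'+c_{21}d_2'\ge\kappa(1-\eta)t/W-o(t).$$

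Average over all pairs of programs and multiply by $m$. The left side becomes $\sum_{i,j}(a_j/\mu_{ij}-1)D_{ij}(t)$. Equation (1) yields

$$a_1+a_2-X\ge\frac{\kappa(1-\eta)}{1+C\varepsilon}\cdot\frac mG.$$

Now let $G\to\infty$ and then $\varepsilon\to0$.

*Step 2: Sway follows its target.* Let $Q(t)$ be the number of flexible programs on P1. Since $\delta G\le Y\le(1-\delta)G$, each processor always holds at least $\delta G-1$ flexible programs. Neither processor idles, and consecutive tasks of a specialized program are separated by at least $\delta G-2$ flexible tasks. So a run with at most $G+1$ flexible tasks has at most $Bm$ specialized ones, where $B$ depends only on $\delta,\nu_1,\nu_2$.

Suppose that $t$ is good and $Q(t)<Y(t)$. Let $s$ be the last earlier time at which $Q\ge Y$. During $(s,t]$, every new flexible task goes to P1. Thus exactly $Q(t)-Q(s)\le G$ flexible tasks finish on P2.

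The tasks that P2 serves in this interval form a run of length at most $2G$ ending with the running task. Lemma 2(b) gives

$$a_2(t-s)\le Q(t)-Q(s)+C\varepsilon G.$$

The slope of $Y$ is at most $a_2$, so $Q(t)\ge Y(t)-C\varepsilon G$. While $Q\ge Y+1$, every new flexible task goes to P2, and the same argument applies with the processors exchanged. Hence

$$|Q(t)-Y(t)|\le C\varepsilon G\quad\text{at good times.}\tag{13}$$

*Step 3: The loss of Sway.* Choose $\varepsilon$ small relative to $\delta$, and fix a specialized program of type $j$. Let $r_j$ be the rate of $j$-events in the full schedule, and let $R_j$ now denote that schedule's residual.

Suppose the program issues a task at a good time $t$. By (12), (13) and Lemma 2(b), its response time is at least

$$G'R_j(t/G')+(\delta-C\varepsilon)G/a_j\ \ge\ G'R_j(t/G').$$

Its response interval therefore contains a $j$-event of the schedule stretched by the factor $G'$. Successive response intervals are disjoint. So at most $r_jt/G'+O(1)$ of its tasks are issued at good times in $[0,t]$.

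Next count the tasks it issues at bad times. Each bad block of P$j$ accounts for $O(1/\delta)$ of them, by the spacing in Step 2. The remaining ones are issued while the nearby blocks of P$j$ are good, so each has response time at least $\delta G/(2a_j)$. By Lemma 2(a), they fall in at most $\eta t/G+o(t)$ intervals of total length at most $\eta t+o(t)$. In all, $O(\eta t/(\delta G))+o(t)$ tasks are issued at bad times.

Summing over the specialized programs and using (1) gives

$$a_1+a_2-X\le\Big(\frac{c_{11}r_1+c_{22}r_2}{1-2\delta}+o(1)\Big)\frac mG.$$

By Theorem 3, the constant tends to $\kappa$ as $\alpha\to\alpha^*$ and $\delta\to0$.

*Step 4: Static policies.* Let $g_j$ be the number of programs on P$j$, and let $m\Gamma_j$ be the sum of $a_j/\mu_{ij}-1$ over them. If $g_j>0$, the throughput of P$j$ falls short of $a_j$ by $a_jm\Gamma_j/(g_j+m\Gamma_j)$. An empty processor only adds to the loss. By the Cauchy–Schwarz inequality, the total loss is at least

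$$\frac{m\big(\sqrt{a_1\Gamma_1}+\sqrt{a_2\Gamma_2}\big)^2}{G+O(m)}.$$

The square is concave in $(\Gamma_1,\Gamma_2)$, so its minimum $\kappa_s$ occurs when neither specialized type is split. If both types are on their own processors, the square exceeds $\kappa$ by (5). In the other three cases it exceeds $\kappa$ by (11). □

## 6 EXACT RESULTS FOR A FINITE SYSTEM

In Theorem 4, oscillation removes a constant fraction of a loss that itself tends to zero. When specialized tasks are long, it increases the total throughput by a constant factor.

**Theorem 5.** *Let $S\equiv1$ and let $n$ be a positive integer. Take $6n$ flexible programs whose tasks take time 1 on either processor. For each processor, add one program whose tasks take time $3n$ there and time $H\ge31n^2$ on the other processor. Then*

$$X^*=\frac54+\frac1{4n},$$

*whereas the best static policy achieves $1+\frac1{3n}$.*

**Proof.** Start with $5n$ flexible tasks ahead of the specialized task on P1, and $n$ ahead of the specialized task on P2. During $(0,4n]$, send every new flexible task to P2. At time $4n$, handle the completion on P1 first, and then return the specialized program of P2 to its own queue. The system is now in the mirror image of its initial state, after $5n+1$ completions. Repeating this symmetrically gives throughput $(5n+1)/(4n)$.

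For the upper bound, apply Step 1 of the preceding proof with no bad times. When both specialized programs are on their own processors, $R_1+R_2\le12n$. Each of their completions there contributes $3n-1$ to the loss in (1). By Table 1, the loss per unit of retained time is at least $3(3n-1)/(12n)$, which is less than $3/4$.

A stay on the wrong processor lasts at most $H+9n$ and contributes $H-1\ge\frac34(H+9n)$. The same lower bound on the loss therefore holds for deleted time. Hence $X\le2-(3n-1)/(4n)=(5n+1)/(4n)$.

A static policy that places both specialized programs correctly has throughput $\sum_j(g_j+1)/(g_j+3n)$, where $g_j$ is the number of flexible programs on P$j$. By concavity, the maximum is $1+1/(3n)$, at $g_1=g_2=3n$. Any other static policy achieves at most $1+(6n+2)/H\le1+1/(3n)$. □

For $n=3$ there are 20 programs, the population used in the experiments of [1]. The optimal throughput is then $4/3$, which is 20% above the static optimum of $10/9$.

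## 7 CONCLUSION AND FUTURE WORK

On two FCFS processors, CAB is optimal for all two-type systems exactly when task sizes are NBUE. With a dominant fast type and two strongly specialized types, the first-order throughput loss is the value of a two-item warehouse problem, for every size distribution with finite mean. Balanced sequences solve that problem, including its classical version with holding costs. The best pattern for Sway depends on the numerical rates through a devil's staircase, whereas CAB depends only on their ordering.

We have not determined the optimal policy for three-type systems outside the regimes of Theorems 4 and 5, or for more than two processors. We also do not know whether $5/4$ is the largest possible ratio of dynamic to static throughput on two processors with NBUE sizes.
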